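# How Far the Rank-One Distribution of Roy's Largest Root Extends: Identifiability and a Sharp Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the distribution of Roy's largest root under a rank-one alternative can also serve for alternatives of higher rank. Consider Gaussian MANOVA with dimension $m\ge2$, hypothesis degrees of freedom $n\ge2$ and error degrees of freedom $p\ge m$. We prove that the distribution of the largest root determines all the noncentrality eigenvalues $\theta_1\ge\theta_2\ge\cdots$, unless $p=m$ for complex data or $p=m+1$ for real data. For complex data with $p>m$, the best uniform approximation of the distribution function by a rank-one alternative has error of exact order $\theta_1\theta_2(1+\theta_2)/(1+\theta_1)^3$, with constants depending only on $m,n,p$. An explicit rank-one alternative attains this order.

## 1. Introduction

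Roy's largest root is one of the standard statistics in multivariate analysis of variance (MANOVA) and in signal detection. Its distribution depends on the noncentrality matrix $\Omega$ through the eigenvalues of $\Omega$. Series for general $\Omega$ go back to Pillai and Sugiyama [13] and Khatri [11], but they are difficult to evaluate.

Recent work has therefore concentrated on *linear alternatives*, for which $\Omega$ has rank at most one. Johnstone and Nadler [9] and Dharmawansa et al. [5] gave approximations for real and complex data, respectively. Shimizu and Hashiguchi [15, 16] computed the exact distribution, using Pieri's formula in the complex case. They left the numerical evaluation of their series under general alternatives for future work.

One might hope to reuse the rank-one formula, with a suitably chosen eigenvalue, when the rank is higher. Whether this is possible depends on how much of the spectrum of $\Omega$ the largest root retains. Das Gupta et al. [4] showed that the power of Roy's test increases in each eigenvalue, and strict monotonicity is now known for all nontrivial monotone invariant tests [19]. Eaton and Perlman [6] proved Schur-convexity of the power in the square roots of the eigenvalues. However, these results compare only ordered pairs of spectra. Anderson and Ghurye [2] studied the identification of parameters from the maximum of independent variables. We know of no corresponding result for Roy's statistic, and of no lower bound for its approximation by linear alternatives.

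In this study, we obtain both. Section 2 determines the signs of certain coefficients in a series of zonal polynomials. Section 3 uses them to prove that the largest root identifies the spectrum for all but one value of the error degrees of freedom. Apart from that value, for fixed dimensions and bounded $\Omega$, it also separates two alternatives as well as all the roots together, up to a constant factor. Section 4 gives, for complex data and without any bound on $\Omega$, the exact order of the best approximation by a linear alternative.

## 2. Power-sum coefficients of a series of zonal polynomials

Put $t=1/2$ in the real case and $t=1$ in the complex case. Let $X=\mathrm{diag}(x_1,\dots,x_q)$. The zonal polynomials are normalized by $\sum_{|\kappa|=k}C_\kappa(X)=(\operatorname{tr}X)^k$, and $(a)_\kappa=\prod_i(a-t(i-1))_{\kappa_i}$. We write
$$
{}_1F_1(a;c;X)=\sum_\kappa\frac{(a)_\kappa}{(c)_\kappa}\frac{C_\kappa(X)}{|\kappa|!},\qquad
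{}_1F_1(a;c;X,Y)=\sum_\kappa\frac{(a)_\kappa}{(c)_\kappa}\frac{C_\kappa(X)C_\kappa(Y)}{|\kappa|!\,C_\kappa(I_q)} .
$$
A symmetric power series in $X$ is a unique power series in the power sums $s_k=\operatorname{tr}X^k$, $1\le k\le q$. Let $\gamma_k$ be the coefficient of the monomial $s_k$ in ${}_1F_1(c+b;c;X)$. The zonal expansion gives $\gamma_k$ as a sum of terms of both signs. The following lemma shows that they do not cancel.

**Lemma 1.** *Let $c>t(q-1)$, and suppose that $b>0$ or $b=-t$. Then $(-1)^{k-1}b\,\gamma_k>0$ for $2\le k\le q$.*

*Proof.* Kummer's relation gives ${}_1F_1(c+b;c;X)=e^{s_1}g(X)$, where $g(X)={}_1F_1(-b;c;-X)$. For $k\ge2$, $\gamma_k$ is therefore the coefficient of $s_k$ in $g$.

If $b=-t$, only partitions with one part contribute to $g$. Its component of degree $k$ is that of $|I+X|^{-t}$ divided by $(c)_k$. Hence $\gamma_k=(-1)^kt/\{k(c)_k\}$, as required.

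Let $b>0$. The differential equations for ${}_1F_1$ (Muirhead [12, Theorem 7.5.6], and for general $t$ the confluent form of the system in Kaneko [10]) give
$$
x_1\partial_1^2g+\{c-t(q-1)+x_1\}\partial_1g+t\sum_{j=2}^q\frac{x_1\partial_1g-x_j\partial_jg}{x_1-x_j}=bg. \tag{1}
$$
Put $D_k=k\,\partial/\partial s_k$. Then $\partial_jg=\sum_kx_j^{k-1}D_kg$, and
$$
\sum_{j=2}^q\frac{x_1^k-x_j^k}{x_1-x_j}=(q-k)x_1^{k-1}+\sum_{l=1}^{k-1}x_1^{k-1-l}s_l .
$$
Since $x_1,s_1,\dots,s_{q-1}$ are algebraically independent, we may compare the coefficients of $x_1^{k-1}$ among the terms of (1) of total degree less than $q$. In these degrees,
$$
\{c+(1-t)(k-1)\}D_kg+\sum_{i=1}^{k-1}D_iD_{k-i}g+t\sum_{l\ge1}s_lD_{k+l}g=
\begin{cases}bg,&k=1,\\-D_{k-1}g,&k\ge2.\end{cases}
$$
For a list $\rho=(\rho_1,\dots,\rho_l)$ of positive integers, define
$$
\mu(\rho)=(-1)^{|\rho|-l}D_{\rho_1}\cdots D_{\rho_l}g\,\big|_{s=0}.
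$$
This does not depend on the order of the list, and $\mu(\emptyset)=1$. We use the convention $\mu(0,\rho)=b\,\mu(\rho)$. Applying $D_{\rho_1}\cdots D_{\rho_l}$ at $s=0$, we obtain for $k+|\rho|\le q$
$$
\{c+(1-t)(k-1)\}\mu(k,\rho)-\sum_{i=1}^{k-1}\mu(i,k-i,\rho)-t\sum_{j=1}^l\rho_j\,\mu(k+\rho_j,\rho\setminus\rho_j)=\mu(k-1,\rho). \tag{2}
$$

We show by induction on $\nu\le q$ that $\mu$ is positive on all lists with sum $\nu$. Let $(k,\rho)$ minimize $\mu$ among these lists. Every list on the left of (2) has sum $\nu$, and the subtracted terms have total weight $k-1+t|\rho|$. Thus
$$
\{c-t(\nu-1)\}\,\mu(k,\rho)\ \ge\ \mu(k-1,\rho)\ >\ 0 .
$$
The factor on the left is positive, which completes the induction. Finally, $\gamma_k=(-1)^{k-1}\mu(k)/k$. $\square$

Equation (2) resembles the loop equations of random matrix theory and the orthogonality relations for Weingarten functions; see Collins and Matsumoto [3]. Solving it for $\nu=2$ gives
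$$
\gamma_2=-\frac{b(b+c)}{2c(c+1)(c-t)}. \tag{3}
$$

## 3. Identification of the noncentrality eigenvalues from Roy's largest root

Let $A_1\sim W_m(n,I_m,\Omega)$ and $A_2\sim W_m(p,I_m)$ be independent Wishart matrices, both real or both complex. Throughout, $p\ge m$ and $q=\min\{m,n\}\ge2$. Let $\ell_1>\dots>\ell_q$ be the nonzero eigenvalues of $(A_1+A_2)^{-1}A_1$. Let $\theta_1\ge\dots\ge\theta_q\ge0$ be the $q$ largest eigenvalues of $\Omega$; the others are zero.

We write $F_\Omega(x)=\Pr(\ell_1<x)$, and $F_{[\omega]}$ for this function under the linear alternative with eigenvalue $\omega\ge0$. The supremum norm on $[0,1]$ is denoted by $\|\cdot\|$. Put
$$
\Theta=t\,\mathrm{diag}(\theta_1,\dots,\theta_q),\qquad s_k=\operatorname{tr}\Theta^k,\qquad s=(s_1,\dots,s_q),
$$
$$
a=t\max\{m,n\},\qquad b=t(p-m+1)-1,\qquad c=t(m+n-1)+1 .
$$
Primes refer to a second matrix $\Omega'$. The value $b=0$ corresponds to $p=m$ in the complex case and to $p=m+1$ in the real case. Lemma 1 applies whenever $b\ne0$, because the only negative value is $b=-1/2=-t$, for real data with $p=m$.

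The joint density of $L=\mathrm{diag}(\ell_1,\dots,\ell_q)$ is $f_0(L)\Lambda(s,L)$, where
$$
f_0(L)\propto|L|^{a-t(q-1)-1}|I-L|^b\prod_{i<j}(\ell_i-\ell_j)^{2t},\qquad
\Lambda(s,L)=e^{-s_1}{}_1F_1(c+b;a;\Theta,L). \tag{4}
$$
See James [8], Muirhead [12, Section 10.4] and, for the complex singular case, [16]. The function $\Lambda$ is entire and symmetric in the entries of $\Theta$, so it is an entire function of $s\in\mathbb C^q$ and the entries of $L$. On the parameter space, $\Lambda\ge e^{-s_1}$.

**Proposition 1.** *There is a constant $C_0>0$, independent of $\Omega$, such that*
$$
F_\Omega(x)=C_0\,x^{tmn}e^{-s_1}\sum_{k=0}^\infty U_k(s)\,x^k\qquad(0\le x<1). \tag{5}
$$
*The series is holomorphic for $|x|<1$ and $s\in\mathbb C^q$. Moreover, $U_0=1$, and for $1\le k\le q$,*
$$
U_k(s)=\gamma_ks_k+\text{a polynomial in }s_1,\dots,s_{k-1}. \tag{6}
$$

*Proof.* Substitute $L=xT$ in the integral of (4) over $\ell_1<x$. This gives (5) with
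$$
\sum_kU_k(s)x^k=\mathrm E\bigl[\,|I-xT|^b\,{}_1F_1(c+b;a;x\Theta,T)\bigr], \tag{7}
$$
where $T$ has the matrix beta distribution with parameters $a$ and $c-a=t(q-1)+1$. The right side is holomorphic in the stated domain.

By (7), $U_k$ is a symmetric polynomial in $\Theta$ of degree at most $k$. Its component of degree $k$ is obtained by replacing $|I-xT|^b$ with $1$. The beta integral $\mathrm E\,C_\kappa(T)=C_\kappa(I_q)(a)_\kappa/(c)_\kappa$ (see [10, 12]) shows that this is the component of degree $k$ of ${}_1F_1(c+b;c;\Theta)$. This proves (6). $\square$

**Theorem 1.**

(i) *If $b=0$, then $F_\Omega(x)=x^{tmn}\exp\{-t(1-x)\operatorname{tr}\Omega\}$. Thus $F_\Omega=F_{[\operatorname{tr}\Omega]}$ for every $\Omega$.*

(ii) *If $b\ne0$ and $F_\Omega=F_{\Omega'}$ on a nonempty open subinterval of $(0,1)$, then $\Omega$ and $\Omega'$ have the same eigenvalues.*

*Proof.* If $b=0$, the right side of (7) is ${}_1F_1(c;c;x\Theta)=e^{xs_1}$. Letting $x\to1$ gives $C_0=1$, which proves (i).

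For (ii), suppose that the eigenvalues differ. Let $k\le q$ be the first index with $s_k\ne s_k'$. If $k=1$, then $F_\Omega(x)/F_{\Omega'}(x)\to e^{s_1'-s_1}\ne1$ as $x\downarrow0$. If $k\ge2$, Proposition 1 gives
$$
\frac{F_\Omega(x)}{F_{\Omega'}(x)}=1+\gamma_k(s_k-s_k')\,x^k+O(x^{k+1}), \tag{8}
$$
and $\gamma_k\ne0$ by Lemma 1. In both cases the functions are distinct. They are analytic on $(0,1)$, so they cannot agree on an interval. $\square$

Part (i) is the degenerate case of finite series of the type found by Khatri [11], and we do not claim it as new. Part (ii) shows that it is the only exception. For example, when $b\neq0$, the powers of Roy's test at the levels between $0.01$ and $0.05$ determine every $\theta_i$.

Randomizing the eigenvalue of the linear alternative does not give an exact formula either.

**Corollary 1.** *Let $b\ne0$. If $F_\Omega=\int F_{[\omega]}\,\pi(d\omega)$ for a probability measure $\pi$ on $[0,\infty)$, then $\operatorname{rank}\Omega\le1$.*

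*Proof.* For a linear alternative, the function ${}_1F_1$ in (7) is at most $\exp\{(c+b)t\omega|x|/a\}$ in absolute value, since $c+b\ge a$. Hence $e^{-s_1}\sum_kU_kx^k$ is bounded on a small complex disc, uniformly in $\omega$, and we may integrate its coefficients.

Since $\gamma_1=(c+b)/c\ne0$, the first two coefficients give $\int e^{-t\omega}d\pi=e^{-s_1}$ and $\int t\omega\,e^{-t\omega}d\pi=s_1e^{-s_1}$. With $y=t\omega-s_1$, it follows that
$$
\int\{1-(1+y)e^{-y}\}\,d\pi=0 .
$$
The integrand is positive for $y\ne0$. Thus $\pi$ is a point mass, and Theorem 1 applies. $\square$

We next quantify Theorem 1. Let $d_{\rm TV}(\Omega,\Omega')$ be the total variation distance between the joint distributions of *all* the roots.

**Theorem 2.** *Let $b\ne0$ and $R>0$. There are positive constants $c_1,c_2$, depending only on $t,m,n,p,R$, such that whenever $\operatorname{tr}\Omega\le R$ and $\operatorname{tr}\Omega'\le R$,*
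$$
c_1|s-s'|\ \le\ \|F_\Omega-F_{\Omega'}\|\ \le\ d_{\rm TV}(\Omega,\Omega')\ \le\ c_2|s-s'| .
$$

*Proof.* The middle inequality is immediate. The last holds because $\Lambda$ is Lipschitz in $s$ on compact sets, uniformly for $0\le L\le I$.

Suppose that the first inequality fails. Then there is a sequence of pairs with $s\ne s'$ and $\|F_\Omega-F_{\Omega'}\|/|s-s'|\to0$. Passing to a subsequence, we may assume that both spectra converge and that $(s-s')/|s-s'|$ tends to a unit vector $\xi$. By Theorem 1, $s$ and $s'$ have a common limit $s^0$.

The derivative of the right side of (5) at $s^0$ in the direction $\xi$ then vanishes for all $x\in(0,1)$. Therefore
$$
\xi\cdot\nabla\bigl(e^{-s_1}U_k\bigr)(s^0)=0\qquad(k\ge0).
$$
The case $k=0$ gives $\xi_1=0$. By (6) and Lemma 1, the cases $k=2,\dots,q$ give successively $\xi_2=\dots=\xi_q=0$. This is a contradiction. $\square$

The next consequence uses the moment-matching argument familiar from mixture models; see Heinrich and Kahn [7] and Wu and Yang [18]. Write $\theta=(\theta_1,\dots,\theta_q)$.

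**Corollary 2.** *Under the conditions of Theorem 2, there is a constant $C$ such that $|\theta-\theta'|^q\le C\|F_\Omega-F_{\Omega'}\|$, and the exponent $q$ cannot be lowered. For $N$ independent replications, the minimax value of $\mathrm E|\hat\theta-\theta|$ over $\operatorname{tr}\Omega\le R$ has exact order $N^{-1/(2q)}$, whether only $\ell_1$ or all the roots are observed.*

*Proof.* The coefficients of $\prod_i(y-\theta_i)$ are polynomials in $s$. By Ostrowski's classical bound, the zeros of a monic polynomial of degree $q$ are Hölder continuous with exponent $1/q$ on bounded sets of coefficients. Together with Theorem 2, this gives the inequality.

Choose $\hat\theta$ to minimize, within $1/N$, the uniform distance to the empirical distribution function of $\ell_1$. The fitted distribution function has expected uniform error $O(N^{-1/2})$. The inequality just proved and Jensen's inequality give risk $O(N^{-1/(2q)})$.

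For the converse, let $y_i$ and $y_i'$ be the points at which the Chebyshev polynomial of degree $q$ equals $1/2$ and $-1/2$, respectively. They lie in $(-1,1)$. Take $\theta_i=\delta(1+y_i)$ and $\theta_i'=\delta(1+y_i')$ for small $\delta>0$. The corresponding monic polynomials differ only in their constant terms. Hence $|s-s'|$ is proportional to $\delta^q$, while $|\theta-\theta'|$ is proportional to $\delta$. By Theorem 2, the exponent is sharp.

Since $\Lambda$ is Lipschitz and bounded below, the $\chi^2$ divergence between the two joint distributions is $O(\delta^{2q})$. Le Cam's two-point bound, with $\delta$ a small multiple of $N^{-1/(2q)}$, completes the proof. $\square$

## 4. Approximation by linear alternatives

In this section the data are complex, so $t=1$ and $b=p-m$. We study
$$
\mathcal D(\Omega)=\inf_{\omega\ge0}\|F_\Omega-F_{[\omega]}\| .
$$
This is the smallest error that the rank-one formula of [16] can achieve, however its eigenvalue is chosen.

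### 4.1. Exact order of the error

**Theorem 3.** *Let $p>m$ and $r=p-m+1$, and put*
$$
\omega^*=\theta_1+\frac{r+\theta_1}{r(1+\theta_1)}\,(\theta_2+\dots+\theta_q).
$$
*There are positive constants $c_3,c_4$, depending only on $m,n,p$, such that for every $\Omega$,*
$$
c_3\,\frac{\theta_1\theta_2(1+\theta_2)}{(1+\theta_1)^3}\ \le\ \mathcal D(\Omega)\ \le\ \|F_\Omega-F_{[\omega^*]}\|\ \le\ c_4\,\frac{\theta_1\theta_2(1+\theta_2)}{(1+\theta_1)^3}.
$$

For unbounded $\Omega$ we use the upper tail of the distribution. We first collect the formulas needed.

The density (4) depends on $(m,n,p)$ only through $q$, $\max\{m,n\}$ and $b$. Hence $F_\Omega(x)=\Pr(W>wS)$, where $w=(1-x)/x$, and
$$
S\sim CW_q(\max\{m,n\},I,\Theta),\qquad W\sim CW_q(q+b,I)
$$
are independent. The formula for the smallest eigenvalue of a central Wishart matrix, due to Khatri [11] and given in complex form by Ratnarajah et al. [14], states that
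$$
G(Z):=\Pr(W>Z)=\operatorname{etr}(-Z)\sum_{\kappa_1\le b}\frac{C_\kappa(Z)}{|\kappa|!}\qquad(Z\ge0). \tag{9}
$$
Thus $F_\Omega(x)=\mathrm E\,G(wS)$. Completing the square in the Gaussian density gives, for any polynomial $\varphi$,
$$
\mathrm E_\Theta[\operatorname{etr}(-wS)\varphi(S)]=x^{mn}e^{-(1-x)s_1}\,\mathrm E_{x\Theta}[\varphi(xS)]. \tag{10}
$$
It follows that
$$
F_\Omega(x)=x^{mn}e^{-(1-x)s_1}Q\bigl(1-x,\ x(1-x)\Theta\bigr),
$$
where $Q(v,Z)$ is the expectation of the finite sum in (9) at a Wishart matrix with covariance $vI$ and mean matrix $M$ satisfying $MM^H=Z$. The function $Q$ is a polynomial, and $Q(0,Z)$ is the sum in (9) itself. Consequently $F_\Omega(1-\varepsilon u)=\Phi(\varepsilon,\varepsilon\Theta,u)$, where
$$
\Phi(\varepsilon,A,u)=(1-\varepsilon u)^{mn}e^{-u\operatorname{tr}A}\,Q\bigl(\varepsilon u,(1-\varepsilon u)uA\bigr),\qquad \Phi(0,A,u)=G(uA). \tag{11}
$$

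Write $h_j=C_{(j)}$ for the complete symmetric polynomial of degree $j$.

**Lemma 2.** *Let $r=b+1\ge2$.*

(i) *For $A=\mathrm{diag}(z_1,\dots,z_q)$, at the point $A=\mathrm{diag}(1,0,\dots,0)$,*
$$
\frac{\partial G(uA)}{\partial z_i}=\frac1r\,\frac{\partial G(uA)}{\partial z_1}=-\frac{u^re^{-u}}{r!}\qquad(i\ge2).
$$

(ii) *As $w\downarrow0$,*
$$
1-F_\Omega(x)=K_1(\Theta)\frac{w^r}{r!}-K_2(\Theta)\frac{w^{r+1}}{(r+1)!}+O(w^{r+2}),
$$
*where*
$$
K_1=\sum_{i=0}^r\lambda_ih_i,\qquad K_2=s_1K_1+\sum_{i=0}^{r+1}\tilde\lambda_ih_i .
$$
*The coefficients depend only on $m,n,p$ and satisfy $\lambda_r=1$, $\lambda_{r-1}>0$ and $\tilde\lambda_{r+1}=r-1$.*

*Proof.* The sum in (9) equals
$$
\sum_{j=0}^r\frac{(\operatorname{tr}Z)^j}{j!}-\frac{h_r(Z)}{r!}
$$
plus terms whose partitions have at least two boxes below the first row. At $Z=uA$, those terms vanish to second order in $z_2,\dots,z_q$. Differentiation gives (i).

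For (ii), we have $1-G(Z)=\operatorname{etr}(-Z)\sum_{\kappa_1\ge r}C_\kappa(Z)/|\kappa|!$. Pieri's formula gives $C_{(r,1)}=r(h_1h_r-h_{r+1})$. The derivatives of $G(wS)$ in $w\in[0,1]$ are bounded by polynomials in $\operatorname{tr}S$, so we may expand under the expectation. This yields the expansion with
$$
K_1=\mathrm E\,h_r(S),\qquad K_2=(r-1)\,\mathrm E\,h_{r+1}(S)+\mathrm E[(\operatorname{tr}S)\,h_r(S)].
$$

For a uniformly distributed unit vector $v\in\mathbb C^q$, we have $h_j(S)=h_j(I_q)\,\mathrm E_v(v^HSv)^j$. Given $v$, the variable $v^HSv$ is noncentral gamma. Its $j$th moment is a monic polynomial of degree $j$ in $v^H\Theta v$, with positive coefficients. Hence $\mathrm E\,h_j(S)$ is a combination of $h_0(\Theta),\dots,h_j(\Theta)$ with positive coefficients, the last of which is $1$.

Finally, differentiating (10) with $\varphi=h_r$ at $w=0$ gives
$$
\mathrm E[(\operatorname{tr}S)\,h_r(S)]=\sum_{i=0}^r\lambda_i\,(s_1+mn+r+i)\,h_i(\Theta).
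$$
This proves (ii). $\square$

*Proof of Theorem 3.* We may assume $\theta_2>0$. Put
$$
\varepsilon=1/\theta_1,\qquad z=(\theta_2,\dots,\theta_q)/\theta_1,\qquad \zeta=z_2+\dots+z_q .
$$
The rate in the theorem is comparable to $\theta_1\theta_2$ when $\theta_1$ is bounded, and to $\zeta(\zeta+\varepsilon)$ when $\theta_1\ge1$.

*Upper bound.* If $\theta_1\le1$, then $\omega^*-s_1=O(\theta_1\theta_2)$, and $s_1^k-s_k=O(\theta_1\theta_2)$ for $k\le q$. Theorem 2 gives the bound.

If $\theta_1\ge1$, then $\varepsilon\omega^*=1+\zeta(1+r\varepsilon)/\{r(1+\varepsilon)\}$. With this expression for $\varepsilon\omega^*$, define
$$
H(\varepsilon,z,u)=\Phi(\varepsilon,\mathrm{diag}(1,z),u)-\Phi(\varepsilon,\mathrm{diag}(\varepsilon\omega^*,0,\dots,0),u).
$$
Both matrices have trace at least $1$. By (11), the second derivatives of $H$ in $(\varepsilon,z)\in[0,1]^q$ are therefore bounded uniformly in $u\ge0$. We have $H(\varepsilon,0,u)=0$, and $\nabla_zH(0,0,u)=0$ by Lemma 2(i). Thus
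$$
|H(\varepsilon,z,u)|=\Bigl|\int_0^1z\cdot\nabla_zH(\varepsilon,\tau z,u)\,d\tau\Bigr|\le C\zeta(\zeta+\varepsilon).
$$

*Lower bound.* Suppose that it fails. Then there is a sequence of pairs $(\Omega,\omega)$ along which $d=\|F_\Omega-F_{[\omega]}\|$ is of smaller order than the rate. In particular, $d\to0$. We may assume that $\theta_1$ either stays bounded or tends to infinity.

Suppose first that $\theta_1$ is bounded. Then $F_\Omega(1/2)$ is bounded away from zero, whereas $F_{[\omega]}(1/2)\to0$ as $\omega\to\infty$. So $\omega$ is bounded, and Theorem 2 gives
$$
2\theta_1\theta_2\le s_1^2-s_2=(s_1^2-\omega^2)-(s_2-\omega^2)=O(d),
$$
a contradiction.

Now let $\theta_1\to\infty$, so that $d=o(\zeta(\zeta+\varepsilon))$. We proceed in three steps.

*Step 1: $\zeta\to0$ and $\omega/\theta_1\to1$ along a subsequence.* Divide both noncentrality matrices by $\max\{\theta_1,\omega\}$ and pass to limits $A$ and $A'$, which are not both zero. By (11), $G(uA)=G(uA')$ for all $u\ge0$. By (9), $G(uA)$ is $e^{-u\operatorname{tr}A}$ times a polynomial in $u$ of degree exactly $b\operatorname{rank}A$. Since $b\ge1$, the matrices $A$ and $A'$ have equal traces and equal ranks. Hence $A=A'=\mathrm{diag}(1,0,\dots,0)$.

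*Step 2: two tail coefficients nearly agree.* By (11), the function
$$
E(u)=F_\Omega(1-\varepsilon u)-F_{[\omega]}(1-\varepsilon u)
$$
solves a monic linear differential equation with bounded constant coefficients. Its order is fixed and can be taken to be at least $r+2$.

For such equations, the vector of initial derivatives has norm at most $C\sup_{[0,1]}|E|$. Indeed, this supremum is a positive continuous function of the coefficients and of a unit initial vector, and these range over a compact set. Thus $E^{(r)}(0)$ and $E^{(r+1)}(0)$ are $O(d)$.

Write $K_j(\omega)$ for $K_j$ at the linear alternative. Since $w=\varepsilon u/(1-\varepsilon u)$, Lemma 2(ii) gives
$$
\varepsilon^r\{K_1(\Theta)-K_1(\omega)\}=O(d),\qquad \varepsilon^{r+1}\{K_2(\Theta)-K_2(\omega)\}=O(d). \tag{12}
$$

*Step 3: no $\omega$ satisfies both conditions.* Put $P=\prod_{i\ge2}(1-z_i)^{-1}$ and $\eta=d+\zeta(\zeta+\varepsilon)^2$. Then $\eta=o(\zeta(\zeta+\varepsilon))$, and
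$$
h_i(\Theta)=\theta_1^i\sum_{j=0}^ih_j(z)=\theta_1^i\{P+O(\zeta^{i+1})\}.
$$
For $j\ge2$ and $0\le i\le j$, we have $\varepsilon^{j-i}\zeta^{i+1}=O(\eta)$. Lemma 2(ii) and (12) therefore give
$$
\varepsilon^rK_1(\omega)=P\varepsilon^rK_1(\theta_1)+O(\eta), \tag{13}
$$
$$
\varepsilon^{r+1}K_2(\omega)=P\{\varepsilon^{r+1}K_2(\theta_1)+\zeta\,\varepsilon^rK_1(\theta_1)\}+O(\eta). \tag{14}
$$
Both sides of (13) tend to $1$. Let $\psi=K_2/K_1$ on linear alternatives. Dividing (14) by (13), we obtain
$$
\varepsilon\{\psi(\omega)-\psi(\theta_1)\}=\zeta+O(\eta).
$$
The rational function $\psi$ satisfies $\psi'(\omega)=r+O(\omega^{-2})$. Hence $y=\omega/\theta_1-1$ satisfies $y=\zeta/r+O(\eta)$.

Since $K_1(\omega)=\omega^r+\lambda_{r-1}\omega^{r-1}+\cdots$, it follows that
$$
\begin{aligned}
\log\frac{K_1(\omega)}{K_1(\theta_1)}
&=r\log(1+y)-\frac{\lambda_{r-1}\varepsilon y}{1+y}+O(\varepsilon^2|y|)\\
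&=\zeta-\frac{\zeta^2}{2r}-\frac{\lambda_{r-1}\varepsilon\zeta}{r}+O(\eta).
\end{aligned}
$$
By (13), the left side is $\log P+O(\eta)$, and $\log P\ge\zeta$. Therefore
$$
\frac{\zeta^2}{2r}+\frac{\lambda_{r-1}\varepsilon\zeta}{r}=O(\eta)=o(\zeta(\zeta+\varepsilon)).
$$
This is impossible because $\lambda_{r-1}>0$. $\square$

**Remark 1.** Let $\theta_1\to\infty$ and $\theta_2/\theta_1\to0$. Lemma 2(i) and the Taylor expansion used for the upper bound show that the obvious choices $\omega=\theta_1$ and $\omega=\operatorname{tr}\Omega$ both have error of order $\theta_2/\theta_1$. The choice $\omega^*$ gives the smaller eigenvalues the limiting weight $1/(p-m+1)$. It reduces the error to order $\theta_2(1+\theta_2)/\theta_1^2$, and no choice gives a smaller order.

### 4.2. An example and the worst case

For $m=n=2$ and $p=3$, formulas (9) and (10) give, with $v=1-x$,
$$
F_\Omega(x)=x^4e^{-vs_1}\Bigl\{1+v(4+xs_1)+\tfrac12v^2(2+xs_1+x^2\theta_1\theta_2)\Bigr\}.
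$$
Both $\theta_1+\theta_2$ and $\theta_1\theta_2$ can be read from this function. For two alternatives with equal traces, the ratio of the distribution functions is $1-(s_2-s_2')x^2/24+O(x^3)$. This agrees with (3) and (8) for $b=1$ and $c=4$.

The constants in Theorem 3 depend on the dimensions. When the dimensions are allowed to vary, the best linear alternative can be as poor as the elementary bound from matching medians.

**Proposition 2.** *For complex data, the supremum of $\mathcal D(\Omega)$ over all $m,n,p$ and $\Omega$ equals $1/2$.*

*Proof.* Let $x_0$ be the median of $F_\Omega$. Write $A_1=XX^H$. Given $A_2$, the event $\ell_1<x_0$ is convex and symmetric in $X$, so Anderson's inequality [1] gives $F_{[0]}(x_0)\ge1/2$. Since $F_{[\omega]}(x_0)$ is continuous in $\omega$ and tends to zero, some $F_{[\omega]}$ has median $x_0$. Hence $\mathcal D(\Omega)\le1/2$.

For the converse, fix $\eta>0$ and take $m=n=q$ and $\Omega=\theta I_q$. Let $\Gamma$ be a standard complex Gaussian matrix. As $\theta\to\infty$,
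$$
\|\sqrt\theta\,I_q+\Gamma\|_{\rm op}-\sqrt\theta\ \to\ \lambda_{\max}\{(\Gamma+\Gamma^H)/2\}.
$$
By the Tracy–Widom limit theorem [17], the right side has fluctuations of order $q^{-1/6}$. Fix $q$ so large that it lies in an open interval $J_1$ of length $\eta$ with probability greater than $1-\eta$. Let $J_2$ and $J_3$ be concentric intervals of lengths $2\eta$ and $3\eta$.

Under a linear alternative, $\|X\|_{\rm op}-\sqrt\omega$ converges in distribution to $N(0,1/2)$ as $\omega\to\infty$. For bounded $\omega$, the variable $\|X\|_{\rm op}$ is tight. The density of $N(0,1/2)$ is less than $2/3$, so we can fix $\theta$ large enough that
$$
\Pr\nolimits_\Omega(\|X\|_{\rm op}\in\sqrt\theta+J_1)>1-\eta,\qquad
\sup_\omega\Pr\nolimits_{[\omega]}(\|X\|_{\rm op}\in\sqrt\theta+J_3)<2\eta .
$$

Put $Y=\{p\ell_1/(1-\ell_1)\}^{1/2}$. The ratio $Y/\|X\|_{\rm op}$ lies between the extreme eigenvalues of $(A_2/p)^{-1/2}$, which tend to $1$ in probability as $p\to\infty$. For large $p$, the event $Y\in\sqrt\theta+J_2$ thus has probability greater than $1-2\eta$ under $\Omega$, and less than $3\eta$ under every linear alternative. This event is an interval for $\ell_1$. Therefore $2\mathcal D(\Omega)\ge1-5\eta$. $\square$

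## Conclusion

For $\min\{m,n\}\ge2$, the rank-one distribution of Roy's largest root is exact for an alternative of higher rank only when $p=m$ in the complex case or $p=m+1$ in the real case. For every other $p\ge m$, the distribution determines the whole noncentrality spectrum. For complex data with $p>m$, we found the exact order of the best rank-one approximation and an explicit eigenvalue $\omega^*$ that attains it. The formula of [16] can therefore be used for general alternatives with an error of known, and unimprovable, order.

We have not determined how the constants in Theorems 2 and 3 depend on the dimensions. For real data, the order of approximation when $\Omega$ is unbounded also remains open.
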